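# Product Embeddings Are Sufficient for Sparse Co-occurrence Data: Instance Optimality and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Product embeddings are often described as a sufficient dimension reduction of co-occurrence data. Existing guarantees either assume that the data have low-dimensional structure or leave the approximation error uncontrolled. We show that for sparse data with relatedness bounded above, no such structure is needed. Let $b$ bound the expected total relatedness (pointwise mutual information) of the records that contain any one product. We prove that, up to renaming the products and changing a small fraction of the records, the data come from a model in which each product is a code of about $b$ nats. We then compare embeddings with the best learner that ignores product names, even one designed for the true distribution. From $n$ records, a single Bayesian embedding learner matches this benchmark when $b<(\frac12-\delta)\log n$, and no learner can do so uniformly when $b>(\frac12+\delta)\log n$. Finally, inner-product embeddings of dimension $d\approx e^b$ match every such learner on the skip-gram negative sampling loss, and can be trained in polynomial time from $d$ records per product. This exponent is optimal.

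## 1 Introduction

An embedding model commits to a strong restriction before it sees any data. Each product gets a short description, and the relation between two products must be computed from their descriptions. A practitioner who accepts this restriction would like to know what it costs. Careful comparisons have found simple embedding and neighborhood methods hard to beat [3, 18], but experiments cannot rule out the next architecture.

Xu, Ruan, Korpeoglu, Kumar and Achan [25] proposed that product embeddings are a *sufficient dimension reduction*. They identify the minimizer of the skip-gram negative sampling (SGNS) objective as a Kullback–Leibler projection of a product relatedness measure. This describes the best embedding of a given dimension. It leaves open how much the projection discards, and whether another method could have used the discarded part.

Some distributions have no good low-dimensional approximation, so sufficiency cannot hold for the distribution itself. A learner, however, sees only a sample, in which a typical product may occur a few times. Those records reveal a limited amount about the product, however complicated the distribution is. We turn this observation into answers to three questions: (1) how long a description of each product is needed to reproduce the data; (2) when one embedding learner can match every competing learner on every distribution; (3) what dimension is needed when descriptions are combined by an inner product.

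One quantity governs all three answers: the expected sum of the relatedness measure over a product's records. We call it the *information load*. For practice, the results say that the worst-case dimension needed on the long tail depends on the data per product and not on the catalog size. They also locate a real limitation in the inner product, which can require exponentially more coordinates than a code with a general decoder. Our contributions are as follows.

- We show that sparse co-occurrence data are reproduced by a model with about $e^b$ product prototypes, with no assumption of low rank, smoothness or clustering (Theorem 1).
- We give a parameter-free learner that is instance optimal for $b$ below $\frac12\log n$, and we prove that the constant $\frac12$ is sharp for all learners (Theorem 2).
- We determine the optimal exponent of the dimension at which SGNS embeddings match every competing learner, and we give a polynomial-time training guarantee (Theorem 3).

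## 2 Background and Related Work

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. Table 1 lists the main notation.

| Symbol | Meaning |
|---|---|
| $\mathcal I$, $N$ | The catalog and its size |
| $P$, $p$, $q$ | The law of an (anchor, context) pair on $\mathcal I^2$, and its two marginals |
| $\mathcal D$ | A sequence of $n\ge N$ independent records drawn from $P$ |
| $R_{ij}$ | The relatedness $\log\{P_{ij}/(p_iq_j)\}$, set to $-\infty$ when $P_{ij}=0$ |
| $\bar P$ | The law of $\mathcal D$ after a uniformly random permutation of the product names |

*Table 1: Notation.*

With $\ell(x)=\log(1+e^{-x})$ and $k$ negative samples, the SGNS loss [15] of a score matrix $X$ on a set $\mathcal T$ of anchors is

$$\mathcal L_{\mathcal T}(X)=\sum_{i\in\mathcal T}\sum_{j\in\mathcal I}\big\{P_{ij}\,\ell(X_{ij})+k\,p_iq_j\,\ell(-X_{ij})\big\}.$$

An embedding of dimension $d$ has scores $X_{ij}=\langle \mathbf z_i,\tilde{\mathbf z}_j\rangle$ with $\mathbf z_i,\tilde{\mathbf z}_j\in\mathbb R^d$.

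**Definition 1.** The *information load* of product $i$ is

$$b_i=n\sum_{j}\big(P_{ij}R_{ij}+P_{ji}R_{ji}\big),$$

with $0\cdot(-\infty)=0$. For $\Delta\ge1$, product $i$ is *$(\Delta,b)$-light* if $np_i\le\Delta$, $nq_i\le\Delta$ and $b_i\le b$. The class $\mathcal P_n(\Delta,b,r)$ consists of all $P$, on catalogs of size at most $n$, for which every product is $(\Delta,b)$-light and every $R_{ij}\le r$.

Relatedness is bounded only from above, so pairs that never co-occur are allowed. In this class $0\le b_i\le2r\Delta$.

**Definition 2.** A learner is *equivariant* if permuting the product names in its input permutes its output in the same way (in law, if it is randomized).

Equivariance expresses that product identifiers have no meaning. It holds for neighborhood methods, and for factorization models, graph neural networks and transformers whose identifier vectors are initialized i.i.d. We allow an equivariant learner unlimited computation, and we allow its design to depend on $P$.

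Without a dimension constraint, SGNS recovers the shifted relatedness matrix [13]. Under a dimension constraint, its solution has been described for block models [4] and for a quartic approximation of the loss [11]. The sufficiency viewpoint goes back to Globerson and Tishby [8]. Oko et al. [16] and Lin and Mei [14] bound the information lost by a contrastive encoder through its excess loss, which includes an approximation error. Such errors have been controlled under spectral decay [26] or smooth latent structure [21]. We use neither assumption.

Our benchmark comes from competitive distribution estimation. For the frequencies of single symbols, Orlitsky and Suresh [17] and Valiant and Valiant [22] gave estimators that compete with an oracle knowing the distribution up to renaming. Falahatgar et al. [6] studied competitive smoothing for $N$-grams. For pairs, an oracle that knows $P$ up to renaming is much stronger, since it can align the observed graph with the whole matrix. Universal compression of sparse graphs [5] uses a different benchmark, determined by local neighborhood statistics. To our knowledge, no earlier result shows when the renaming oracle for pairs can be matched.

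Our main tool is the soft covering argument of Wyner [24] and Han and Verdú [9], in the total variation form used by Cuff [2]. We also use the near-independence of randomly permuted observations, a phenomenon studied in much sharper form by Han and Niles-Weed [10]. The versions we need are proved in the appendix.

## 3 Prototype Codes and Sufficient Dimension Reduction

A distribution $Q$ on $\mathcal I^2$ is a *$K$-prototype model* if $Q_{ij}=w(c_i,c_j)$ for some codes $c_i\in\{1,\dots,K\}$ and some table $w$. This is a discrete embedding, or block model, with $\log K$ nats per product.

**Theorem 1 (Sufficiency).** *For all $r,\delta>0$ there is a constant $C$ with the following property. For every $P\in\mathcal P_n(\Delta,b,r)$ and $\varepsilon\in(0,1)$, there is a $K$-prototype model $Q$ with*

$$K\le e^{(1+\delta)b}\,(2\Delta/\varepsilon)^C,$$

*and a coupling of $\bar P$ and $\bar Q$ under which the two sequences differ in at most $\varepsilon n$ records in expectation.*

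The proof is in Appendix A.2. For given $\Delta$ and $b$, the bound depends on neither $N$ nor $n$.

To see the idea, take a group of products that do not interact with one another, and fix the rest of the catalog. The records of each product in the group are the output of a noisy channel whose input is the product's identity. This channel carries at most about $b$ nats. Soft covering then says that about $e^b$ random inputs generate almost the same output law as all inputs together. Once names are hidden, we can therefore replace the group by copies of these prototypes. We repeat this one group at a time.

**Remark 1.** The model $Q$ need not be close to $P$ as a matrix. For example, $P$ may be uniform on a random half of all pairs. Theorem 1 also differs from weak regularity [7], which approximates the cut values of a matrix. It reproduces the whole sampled graph up to a small fraction of its edges.

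## 4 The Threshold for Instance Optimality

We now ask whether one learner can exploit Theorem 1 without knowing $P$. A learner that predicts each record from the preceding ones defines a law $\mathcal M$ on sequences. Its average log loss is $\frac1n\mathbb E_P[-\log\mathcal M(\mathcal D)]$.

If the learner is equivariant, then $\mathcal M$ is invariant under renaming, and its loss is the same under $P$ and $\bar P$. By Gibbs' inequality, the smallest loss of an equivariant learner designed for $P$ is therefore $H(\bar P)/n$, attained by $\mathcal M=\bar P$. We define

$$\mathrm{Reg}_n(\mathcal M,P)=\frac1n\,\mathbb E_P[-\log\mathcal M(\mathcal D)]-\frac1nH(\bar P).$$

Our learner $\mathcal M^\star$ is a Bayesian block model, in the spirit of [12]. It knows only $N$ and $n$, and it predicts by posterior averaging under the following prior.

1. Draw $K$ uniformly from $\{1,\dots,n\}$.
2. Draw the class sizes uniformly among the $K$-tuples of nonnegative integers with sum $N$. Assign codes uniformly subject to these sizes.
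3. Draw $w$ uniformly from $\{1,\dots,n^4\}^{K\times K}$, and set $Q_{ij}\propto w(c_i,c_j)$.

**Theorem 2 (Sharp threshold).** *Fix $r>0$ and $\delta\in(0,\frac14)$. There is $c>0$ such that the following hold for all large $n$.*

*(a) Every $P\in\mathcal P_n\big(\log^2n,(\frac12-\delta)\log n,r\big)$ satisfies $\mathrm{Reg}_n(\mathcal M^\star,P)\le n^{-c}$.*

*(b) For every learner $\mathcal M$, some $P\in\mathcal P_n\big(\log^2n,(\frac12+\delta)\log n,r\big)$ satisfies $\mathrm{Reg}_n(\mathcal M,P)\ge c$.*

The proof is in Appendices A.3 and A.4. Below the threshold, no equivariant architecture improves on the embedding learner by more than $n^{-c}$, on any distribution in the class.

The constant $\frac12$ has a simple meaning. The data can distinguish about $e^b$ kinds of product, so the table of their relations has about $e^{2b}$ entries. If $e^{2b}\ll n$, learning the table costs a negligible amount per record. If $e^{2b}\gg n$, most entries are never observed, and knowing them in advance is a lasting advantage. Part (b) also shows that $1+\delta$ in Theorem 1 cannot be replaced by a constant below one, since the proof of (a) would then extend past the threshold.

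**Remark 2.** Part (a) also gives a guarantee for a fresh test record. The excess loss of $\mathcal M^\star$ at each step is an expected KL divergence, so it is nonnegative. The oracle's loss is nonincreasing in time, by exchangeability. Average the last $h=\lceil n^{1-c/2}\rceil$ predictive distributions of $\mathcal M^\star$. By Jensen's inequality, the expected test loss of this average exceeds that of the oracle with $n-h$ records by at most $n^{-c/2}$.

## 5 Generalization of Inner-Product Embeddings

The learner above decodes with an arbitrary table, and we do not know how to compute its posterior efficiently. We next return to inner products and the SGNS loss. Here the catalog may contain arbitrarily popular products, and the guarantee applies to any set of light anchors.

**Theorem 3 (Optimal dimension).** *Fix $r>0$, $k\ge1$, $\delta\in(0,\frac14)$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that the following holds. Let $P$ satisfy $R_{ij}\le r$ for all pairs, let $\mathcal T$ be a set of $(\Delta,b)$-light products, and put*

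$$d=\big\lceil C\Delta^Ce^{(1+\delta)b}\big\rceil,\qquad \mathrm{OPT}_n=\inf_S\ \mathbb E\,\mathcal L_{\mathcal T}\big(S(\mathcal D)\big),$$

*where $S$ ranges over all equivariant learners that map $n$ records to a score matrix.*

*(a) Some embedding of dimension $d$ has loss at most $\mathrm{OPT}_n+\varepsilon$.*

*(b) An embedding of dimension $d$ with expected loss at most $\mathrm{OPT}_n+2\varepsilon$ can be computed from $dN$ records in time polynomial in $dN$. It is obtained by minimizing the empirical SGNS loss on $\mathcal T$ under a bound on the vector lengths, and then applying a random projection.*

*(c) The exponent is optimal. There is $\varepsilon_0(r,k,\delta)>0$ such that, for large $n$, $b=(\frac12+\delta)\log n$ and $\mathcal T=\mathcal I$, some $P\in\mathcal P_n(\log^2n,b,r)$ has the following property. Every embedding of dimension at most $e^{(1-2\delta)b}$, with vectors of any length, has loss at least $\mathrm{OPT}_n+\varepsilon_0$.*

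The proof is in Appendices A.5 and A.6. Its main step shows that the expected output of any bounded equivariant learner is close to a low-rank matrix on the light anchors.

For fixed $r$, $k$ and $\varepsilon$, the inequality $b_i\le2r\Delta$ gives two consequences.

- Whatever an equivariant method achieves when each product has $O(1)$ expected records, SGNS achieves up to $2\varepsilon$ in dimension $O(1)$ from $O(N)$ records.
- Whatever it achieves when each product has $o(\log N)$ expected records, SGNS achieves up to $2\varepsilon$ in dimension $N^{o(1)}$ from $N^{1+o(1)}$ records.

In both cases SGNS runs in polynomial time, although the competing method need not. Unlike Theorem 2, this comparison gives the embedding learner more data than its competitor.

## 6 Conclusion

Sparsity is enough to make embeddings sufficient when relatedness is bounded above. In the worst case, an information load of $b$ calls for codes of about $b$ nats and for inner products in dimension about $e^b$. One learner can match all distribution-specific equivariant learners up to $b=\frac12\log n$, and no further.

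The results assume independent records and no side features. We have not optimized the constants, and Theorem 3 concerns a convex training program rather than the usual stochastic gradient implementation. How closely an efficient learner can approach Theorem 2 without additional records remains open.

## References

[1] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.

[2] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

[3] M. Ferrari Dacrema, P. Cremonesi, D. Jannach. Are we really making much progress? *RecSys*, 2019.

[4] A. Davison, S. C. Morgan, O. G. Ward. Community detection guarantees using embeddings learned by node2vec. arXiv:2310.17712.

[5] P. Delgosha, V. Anantharam. Universal lossless compression of graphical data. *IEEE Trans. Inf. Theory*, 2020.

[6] M. Falahatgar, M. Ohannessian, A. Orlitsky, V. Pichapati. Towards competitive N-gram smoothing. *AISTATS*, 2020.

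[7] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[8] A. Globerson, N. Tishby. Sufficient dimensionality reduction. *JMLR*, 2003.

[9] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[10] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

[11] D. Karkada, J. B. Simon, Y. Bahri, M. R. DeWeese. Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. *NeurIPS*, 2025.

[12] C. Kemp, J. Tenenbaum, T. Griffiths, T. Yamada, N. Ueda. Learning systems of concepts with an infinite relational model. *AAAI*, 2006.

[13] O. Levy, Y. Goldberg. Neural word embedding as implicit matrix factorization. *NIPS*, 2014.

[14] L. Lin, S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538.

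[15] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. *NIPS*, 2013.

[16] K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. Preprint, 2025.

[17] A. Orlitsky, A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. *NIPS*, 2015.

[18] S. Rendle, W. Krichene, L. Zhang, J. Anderson. Neural collaborative filtering vs. matrix factorization revisited. *RecSys*, 2020.

[19] J. Shawe-Taylor, C. Williams, N. Cristianini, J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*, 2005.

[20] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[21] M. Udell, A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 2019.

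[22] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

[23] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[24] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[25] D. Xu, C. Ruan, E. Korpeoglu, S. Kumar, K. Achan. Theoretical understandings of product embedding for e-commerce machine learning. *WSDM*, 2021.

[26] Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388.

## A Proofs

We often use a Poisson sample, in which the pair counts are independent with means $nP_{ij}$.

### A.1 Two lemmas

Choose $\gamma\in(0,1]$ with $(1+\gamma)e^{r\gamma}\le1+\delta$. Put $\Lambda=2e^r\Delta^2$ and

$$\varphi(\rho)=\rho^{1+\gamma}-(1+\gamma)\rho+\gamma,\qquad
\psi(x,y)=np_xq_y\,\varphi(e^{R_{xy}})+np_yq_x\,\varphi(e^{R_{yx}}).$$

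Both $\varphi(\rho)$ and $\rho\log\rho-\rho+1$ vanish, with their first derivatives, at $\rho=1$. Comparing second derivatives on $(0,e^r]$ gives

$$0\le\varphi(\rho)\le(1+\delta)\gamma(\rho\log\rho-\rho+1).$$

The terms $-\rho+1$ cancel when summed against the marginals. Hence

$$\sum_y\psi(x,y)\le(1+\delta)\gamma\, b_x.\tag{1}$$

Let $V$ be a finite set and let $\tau:V\to\mathcal I$. The *star* of $x$ is an array of independent Poisson counts with means $nP_{x,\tau v}$ and $nP_{\tau v,x}$, for $v\in V$. Denote its law by $F_x$, and the total count of a star $z$ by $|z|$.

**Lemma 1.** *There is a measure $\nu$ of mass at most one, not depending on $x$, with the following property. Suppose the star of $x$ has mean total count at most $\Lambda$, and*

$$Y_x:=\sum_{v\in V}\psi(x,\tau v)\le(1+\delta)\gamma b+1.$$

*Then for every $\theta\in(0,1)$,*

$$F_x\{z:F_x(z)>L\nu(z)\}\le\theta,\qquad L:=e^{(1+\delta)b}(2e/\theta)^{1/\gamma}(2+2\Lambda/\theta)^4.$$

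*Proof.* Let $G_x$ be the Poisson law with means $np_xq_{\tau v}$ and $np_{\tau v}q_x$. Summing the Poisson series gives $\mathbb E_{F_x}(F_x/G_x)^\gamma=e^{Y_x}$. By Markov's inequality, outside an event of $F_x$-probability $\theta$,

$$F_x(z)/G_x(z)\le e^{(1+\delta)b}(2e/\theta)^{1/\gamma}\quad\text{and}\quad |z|\le2\Lambda/\theta.$$

Given its outgoing and incoming totals, a star drawn from $G_x$ has independent endpoints with laws proportional to $q_{\tau v}$ and $p_{\tau v}$ respectively. These laws do not depend on $x$. Define $\nu$ by drawing each total independently, with probability $1/((a+1)(a+2))$ for the value $a\ge0$, and then drawing endpoints in this way. Discard any outcome that requires an endpoint from weights that are all zero. Then $G_x(z)\le(|z|+2)^4\nu(z)$, and the lemma follows. ∎

**Lemma 2.** *Let $F_1,\dots,F_u$ be laws on a countable set, with average $\bar F$. Let $\nu$ have mass at most one, and put $\theta_0=\frac1u\sum_xF_x\{F_x>L\nu\}$.*

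*(i) Let $\hat F=\sum_l a_lF_{\xi_l}$, where $a$ is a fixed probability vector and the $\xi_l$ are uniform draws with or without replacement. Then*

$$\mathbb E\,\mathrm{TV}(\hat F,\bar F)\le\theta_0+\tfrac12\sqrt{L\textstyle\sum_l a_l^2}.$$

*(ii) Draw one independent observation from each $F_x$ and shuffle them uniformly. The result can be coupled with $u$ i.i.d. draws from $\bar F$ so that at most $u\theta_0+\sqrt{Lu}$ coordinates differ in expectation.*

*Proof.* (i) Split each $F_x$ according to whether $F_x(z)\le L\nu(z)$. The parts above this level contribute at most $2\theta_0$ to the expected $\ell_1$ distance. At each $z$, the weighted average of the remaining parts has variance at most $L\nu(z)\bar F(z)\sum_la_l^2$. Sum the standard deviations over $z$ and apply Cauchy–Schwarz.

(ii) Reveal the shuffled indices one at a time. When $v$ indices remain, they form a uniform subset, and the next observation has the average of their laws. Couple this observation maximally with a draw from $\bar F$, then draw its index from the conditional law given the observation. The second sequence is i.i.d., because its conditional law at each step is $\bar F$. By (i), the expected number of differences is at most $\sum_{v=1}^u(\theta_0+\frac12\sqrt{L/v})\le u\theta_0+\sqrt{Lu}$. ∎

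### A.2 Proof for Theorem 1

If $N$ is below the claimed bound on $K$, take $Q=P$. By choosing $C$ large, we may thus assume $e^r\Delta+\sqrt n\le\varepsilon n/10$. Set

$$m=\lceil10/\varepsilon\rceil,\qquad\theta=\Big(\frac{\varepsilon}{60(\Lambda+1)}\Big)^2,\qquad M=\Big\lceil \frac L{\theta^2}+\frac{8e^{4r}\Delta^4}{\theta}\Big\rceil,$$

with $L$ from Lemma 1.

For two matrices of Poisson means, let $\mathsf W$ be the least expected $\ell_1$ distance between their count matrices, over all couplings after each has been uniformly renamed. This is a Wasserstein distance between laws, so it satisfies the triangle inequality.

**Step 1: separate the catalog into groups.** A random assignment shows that there is a partition $T_1,\dots,T_m$ of $\mathcal I$ for which off-diagonal pairs inside groups have $P$-mass at most $1/m$. Also $n\sum_iP_{ii}\le e^r\Delta$. Let $\lambda^0$ be $nP$ with all entries inside groups set to zero. Then

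$$\mathsf W(nP,\lambda^0)\le\varepsilon n/5.$$

**Step 2: draw prototypes.** In every group with more than $M$ products, draw $M$ prototypes independently and uniformly from the group. Use a fixed rule to distribute the group's products as evenly as possible among the $M$ draws. Let $\tau x$ be the prototype assigned to $x$. In the other groups put $\tau x=x$.

Let $\tau_h$ equal $\tau$ on $T_1,\dots,T_h$ and the identity elsewhere. Define $\lambda^h_{xy}=nP_{\tau_hx,\tau_hy}$ when $x$ and $y$ lie in different groups, and $\lambda^h_{xy}=0$ otherwise.

**Step 3: replace one group.** Consider a group with $u=|T_h|>M$. Let $F_x$, for $x\in T_h$, be the star laws for $V=\mathcal I\setminus T_h$ and the map $\tau_{h-1}$. Every Poisson mean is at most $e^r\Delta^2/n$, and $N\le n$. So each star has mean total count at most $\Lambda$.

By (1), $\mathbb EY_x\le(1+\delta)\gamma b$. We have $0\le\psi\le2e^{2r}\Delta^2/n$, and a draw in a group $T$ serves at most $2|T|/M$ products. Independence of the draws gives

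$$\operatorname{Var}Y_x\le8e^{4r}\Delta^4/M\le\theta.$$

Chebyshev's inequality and Lemma 1 show that the quantity $\theta_0$ of Lemma 2 has expectation at most $2\theta$.

Under $\lambda^{h-1}$ the stars of $T_h$ are independent with laws $F_x$. Under $\lambda^h$ they are independent with laws $F_{\tau x}$. All other counts are independent of these stars and have the same law in both models, so we make them equal.

Shuffle the names within $T_h$ in each model. By Lemma 2(ii), couple each shuffled family to an i.i.d. sample from its own average law. Then couple the two i.i.d. samples coordinate by coordinate. The draws in $T_h$ are independent of $\tau_{h-1}$. Hence the second family has the same expected $\theta_0$, and Lemma 2(i) applies to its average with $\sum_l a_l^2\le2/M$. Averaged over all prototypes, the expected number of unequal stars is at most

$$3u\big(2\theta+\sqrt{L/M}\big)\le9u\theta.$$

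Each star has $\mathbb E|Z|^2\le(\Lambda+1)^2$. Apply a common uniform renaming to both count matrices. By Cauchy–Schwarz,

$$\mathbb E\,\mathsf W(\lambda^{h-1},\lambda^h)\le6u(\Lambda+1)\sqrt\theta=\varepsilon u/10.$$

Summing over groups, some fixed $\tau$ satisfies $\mathsf W(nP,\lambda^m)\le3\varepsilon n/10$.

**Step 4: return to $n$ records.** Let $n'$ be the sum of the entries of $\lambda^m$. Comparing expected total counts gives $|n'-n|\le3\varepsilon n/10$. Put $Q=\lambda^m/n'$. Its entries depend only on $(\tau x,\tau y)$, so it has at most $mM\le e^{(1+\delta)b}(2\Delta/\varepsilon)^C$ prototypes.

Adding fresh records or deleting random ones turns both Poisson samples into samples of size exactly $n$. The expected number of changes is at most $\sqrt n+\sqrt{n'}+|n'-n|\le6\varepsilon n/10$. The resulting count matrices are at expected distance at most $\varepsilon n$. Match their common records, pair the rest arbitrarily, and put the pairs in a uniformly random order. This is the required coupling. ∎

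### A.3 Proof for Theorem 2(a)

Apply Theorem 1 with $\varepsilon=n^{-c_1}$, where $c_1>0$ and $Cc_1\le\delta/8$. For large $n$, it gives a model $Q$ with $K\le n^{1/2-\delta/4}$ prototypes and a coupling of $\mathcal D\sim\bar P$ with $\mathcal D'\sim\bar Q$.

Let $Q'_{ij}$ be proportional to $\max(1,\lceil n^4Q_{ij}\rceil)$. The normalizing constant is at most $n^4+n^2$. Therefore

$$Q'_{ij}\ge Q_{ij}/(1+n^{-2}),\qquad Q'_{ij}\ge1/(2n^4).$$

The first bound gives $\bar Q'\ge e^{-1}\bar Q$ on every sequence. The second shows that changing one record changes $\log\bar Q'$ by at most $\log(2n^4)$. Thus

$$\mathbb E[-\log\bar Q'(\mathcal D)]\le H(\mathcal D')+1+\varepsilon n\log(2n^4).$$

Let $h_2$ be the binary entropy. Fano's inequality for each record, together with concavity, gives

$$H(\mathcal D')\le H(\mathcal D)+H(\mathcal D'\mid\mathcal D)\le H(\bar P)+nh_2(\varepsilon)+2\varepsilon n\log n.$$

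The law $\bar Q'$ is a component of $\mathcal M^\star$ with prior weight at least $n^{-1}(n+1)^{-K}n^{-4K^2}\ge n^{-7K^2}$. Since $\mathcal M^\star$ is invariant under renaming,

$$\mathrm{Reg}_n(\mathcal M^\star,P)\le\frac{7K^2\log n+1}{n}+h_2(\varepsilon)+7\varepsilon\log n.$$

For a suitable $c>0$ and large $n$, this is at most $n^{-c}$. ∎

### A.4 Proof for Theorem 2(b)

The construction has products with *coarse* types, which are cheap to describe, and products with *fine* types. Records with coarse products identify the fine types. Relations between two fine types form a table too large to learn.

**Construction.** Put

$$s=r/2,\quad\omega=e^{-s},\quad\alpha=\delta/4,\quad K=\lceil n^{1/2+\delta/8}\rceil,\quad J=\lceil\log^4n\rceil,\quad N_0=\Big\lceil\frac{ns}{(\frac12+\frac\delta2)\log n}\Big\rceil.$$

The catalog has $N_0$ anchors and $N_0$ separate contexts. On each side, divide $\lfloor\alpha N_0\rfloor$ products as evenly as possible among $K$ fine types. Divide the rest among $J$ coarse types.

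Let $A$ be a table indexed by an anchor type and a context type. Its coarse–coarse entries equal $\omega$. All other entries are independent Bernoulli($\omega$) variables. Write $A^{\rm f}$ for the fine–fine block and $A^\circ$ for the rest. Set $P_{ij}\propto A(c_i,c_j)$ for each anchor $i$ and context $j$, where $c_i$ is the type of $i$.

Call $A$ *regular* if each product's average table entry against the fine products of the opposite side, and its average against the coarse ones, are both within $1/\log n$ of $\omega$. By Hoeffding's inequality and a union bound, $A$ is regular with probability at least $1-n^{-2}$.

For regular $A$, all nonzero marginals are $(1+o(1))/N_0$, and $R_{ij}\le s+o(1)$. Hence $b_i\le(\frac12+\frac\delta2+o(1))\log n$, and $P$ belongs to the stated class.

Now rename the products uniformly. Let $\mathbf c$ be the resulting assignment of sides and types, and let $\mathcal D_t$ be the first $t$ records.

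**The types are nearly determined.** Put $n_1=\lceil(1-\delta/16)n\rceil$. We claim that

$$H(\mathbf c\mid\mathcal D_{n_1},A^\circ)=o(n).\tag{2}$$

First reveal each product's side, and either its coarse type or the fact that it is fine. This costs at most $2N_0\log(2J+2)=o(n)$ nats.

Fix a fine product of type $u$, and let $m_0=\lceil(\frac12+\frac\delta4)s^{-1}\log n\rceil$. For regular $A$, the number of its records with coarse products in $\mathcal D_{n_1}$ is binomial with mean $(1-\alpha+o(1))n_1/N_0$. Since

$$(1-\tfrac\delta{16})(1-\tfrac\delta4)(\tfrac12+\tfrac\delta2)>\tfrac12+\tfrac\delta4,$$

this number is at least $m_0$ with probability $1-o(1)$.

The coarse types in these records can be taken from an infinite i.i.d. sequence whose law depends only on the coarse entries of type $u$. The first $m_0$ terms are distinct with probability $1-O(m_0^2/J)-o(1)$. They are independent of the entries of every other fine type on the same side. Given distinct terms, the probability that some other type has entry one at all of them is at most $K\omega^{m_0}=o(1)$.

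So $u$ can be decoded with error probability $o(1)$. By Fano's inequality, all fine types together have remaining entropy at most $2N_0(\log2+o(1)\log K)=o(n)$. This proves (2).

**The table is expensive to learn.** Given $\mathbf c$, a record in a fine–fine cell reveals that its entry is one. The posterior of that entry then has KL divergence $s$ from its prior.

For regular $A$, each such cell has probability $O(K^{-2})=o(1/n)$, and together they have probability $\alpha^2+o(1)$. The expected number of distinct observed cells is therefore $(\alpha^2+o(1))n$. The entries are independent given $(\mathbf c,A^\circ)$, so

$$I(A^{\rm f};\mathcal D_n\mid\mathbf c,A^\circ)\ge\sum_{u,v}I(A^{\rm f}_{uv};\mathcal D_n\mid\mathbf c,A^\circ)\ge(\alpha^2s-o(1))n.$$

By the chain rule and (2),

$$I(A;\mathcal D_n)\ge I(A^{\rm f};\mathcal D_n\mid\mathbf c,A^\circ)-H(\mathbf c\mid\mathcal D_n,A^\circ)\ge(\alpha^2s-o(1))n.$$

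Conditioning on regularity reduces this lower bound by at most $\log2+n^{-2}\cdot2n\log n$.

Finally, average $n\,\mathrm{Reg}_n(\mathcal M,P)$ over regular $A$ and over renamings. By Gibbs' inequality, the average is at least $H(\mathcal D_n)-H(\mathcal D_n\mid A)=I(A;\mathcal D_n)$, computed under this conditioning. Some member of the class therefore has regret at least $\alpha^2s/2$. ∎

### A.5 Proof for Theorem 3(a) and (b)

Fix a small $\theta>0$, to be chosen in terms of $r,k,\varepsilon$. If $p(\mathcal T)<\theta$, the zero embedding has loss at most $(k+1)\theta$ and serves as the comparison embedding below. Otherwise let $p'=p(\cdot\mid\mathcal T)$.

**Lemma 3.** *Let $S$ be an equivariant function of the Poisson sample with entries in $[-1,1]$, and let $X=\mathbb ES$. There is $d_0\le C_0\Delta^{C_0}e^{(1+\delta)b}$, with $C_0=C_0(r,\delta,\theta)$, and an orthogonal projection $\Pi$ of rank at most $d_0$ in $L^2(q)$ such that the rows of $X$ satisfy*

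$$\mathbb E_{i\sim p'}\|X_i-\Pi X_i\|_{L^2(q)}^2\le31\theta.$$

*Proof.* With $L$ from Lemma 1, put

$$L'=e^{1/\theta}L/\theta,\qquad d_0=\lceil L'/\theta\rceil,\qquad m=\lceil d_0/\theta^2\rceil.$$

If $n<3me^r\Delta^2/\theta^2$, the identity projection has rank at most $N\le n$, which already has the required form. Assume otherwise.

**Step 1: hide the names of a few products.** Draw $x_1,\dots,x_m$ independently from $p'$, and let $T$ be the set drawn. Let $U$ consist of the products that are drawn exactly once and occur in no record with both endpoints in $T$. Then $q(T)\le m\Delta/n\le\theta$, and

$$\Pr(x_l\notin U)\le\frac{m\Delta}{\theta n}+\frac{2me^r\Delta^2}{n}\le\theta.$$

Condition on the draws, on $U$, and on all records not touching $U$. The stars from $U$ to $\mathcal I\setminus T$ remain independent. By (1), their laws $F_x$ satisfy Lemma 1.

Rename $U$ uniformly, and call the resulting data $\mathcal D'$. Let $\pi_a$ be the true identity behind the name $a\in U$, and let $Z_a$ be its star. Write $Z=(Z_a)_a$ and $u=|U|$. Define

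$$W_{ax}=\Pr(\pi_a=x\mid Z),\qquad \bar W_{ax}=\Pr(\pi_a=x\mid Z_a)=\frac{F_x(Z_a)}{\sum_{y\in U}F_y(Z_a)}.$$

The matrix $W$ is doubly stochastic. Under the present conditioning, equivariance gives

$$\mathbb E\,S(\mathcal D)_{xj}=\mathbb E\sum_{a\in U}W_{ax}S(\mathcal D')_{aj}\qquad(x\in U,\ j\notin T).\tag{3}$$

**Step 2: the posterior is spread out.** Suppose $F_x(z)\le L\nu(z)$ and $F_x(z)/\sum_yF_y(z)>L/(\theta m)$. Then $\sum_yF_y(z)<\theta m\,\nu(z)$. Summing over $z$ and using Lemma 1,

$$\sum_a\Pr\big(\bar W_{a\pi_a}>L/(\theta m)\big)\le u\theta+\theta m\le2\theta m.\tag{4}$$

Given $\pi$, the stars are independent and $Z_a$ depends only on $\pi_a$. Hence $I(\pi;Z)\le\sum_aI(\pi_a;Z_a)$. By subadditivity of entropy,

$$\sum_a\mathbb E\log\frac{W_{a\pi_a}}{\bar W_{a\pi_a}}\le\sum_aH(\pi_a\mid Z_a)-H(\pi\mid Z)\le u\log u-\log u!\le u.$$

The negative part of each logarithm has expectation at most one, because $\mathbb E[\bar W_{a\pi_a}/W_{a\pi_a}]\le1$. By Markov's inequality, the expected number of $a$ with $W_{a\pi_a}>e^{1/\theta}\bar W_{a\pi_a}$ is at most $2\theta u$. Together with (4), this shows that the entries of $W$ exceeding $L'/m$ have expected sum at most $4\theta m$. Let $W^0$ be $W$ with those entries set to zero.

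**Step 3: the sampled rows have low rank.** Now condition only on $x_1,\dots,x_m$, and put

$$Y_{lj}=\mathbb E\Big[\mathbf 1\{x_l\in U\}\sum_{a\in U}W^0_{ax_l}S(\mathcal D')_{aj}\ \Big|\ x_1,\dots,x_m\Big].$$

Both $X$ and $Y$ have entries in $[-1,1]$. For $j\notin T$, equation (3) bounds $|X_{x_lj}-Y_{lj}|$ by the probability that $x_l\notin U$ plus the expected mass removed from column $x_l$ of $W$. Averaged over $l$ and the draws, this bound is at most $5\theta$. Including the columns in $T$,

$$\mathbb E\,\frac1m\sum_l\|X_{x_l}-Y_l\|^2_{L^2(q)}\le10\theta+4\theta=14\theta.$$

We have $\|W^0\|_F^2\le L'u/m\le L'$ and $\sum_{a\in U}\|S(\mathcal D')_a\|^2_{L^2(q)}\le m$. The nuclear norm is convex, and the nuclear norm of a product is at most the product of the Frobenius norms. So the matrix $(Y_{lj}\sqrt{q_j/m})$ has nuclear norm at most $\sqrt{L'}$.

Its squared singular values after the first $d_0$ therefore sum to at most $L'/d_0\le\theta$. Let $\hat\Pi$ be the corresponding projection in $L^2(q)$. Its mean squared error on the rows $X_{x_l}$ has expectation at most $2\theta+28\theta=30\theta$.

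**Step 4: pass to all rows.** This step is the usual generalization argument for principal components; compare [19]. Let $\Sigma=\mathbb E_{p'}[X_i\otimes X_i]$, and let $\hat\Sigma$ be its empirical version. The rows have norm at most one, so $\mathbb E\|\hat\Sigma-\Sigma\|_F\le m^{-1/2}$. Also $\mathbb E\operatorname{tr}\hat\Sigma=\operatorname{tr}\Sigma$. Hence

$$\mathbb E\operatorname{tr}\big((\mathrm{Id}-\hat\Pi)\Sigma\big)\le30\theta+\sqrt{d_0/m}\le31\theta.$$

Some realization of $\hat\Pi$ proves the lemma. ∎

**Proof of (a).** Take an equivariant learner within $\varepsilon/4$ of $\mathrm{OPT}_n$. Clip its scores to $[-B,B]$, where $B=\log(4(k+1)/\varepsilon)$. This raises the loss by at most $(k+1)e^{-B}=\varepsilon/4$. Let $X$ be the expected clipped score matrix. By convexity, $\mathcal L_{\mathcal T}(X)\le\mathrm{OPT}_n+\varepsilon/2$.

Define a learner on Poisson samples as follows. If there are fewer than $n$ records, output zero. Otherwise, average the clipped output over the learner's randomness and over all ordered subsamples of size $n$. This learner is equivariant. Its mean is $\beta X$, where $\beta=\Pr(\mathrm{Poisson}(n)\ge n)\ge\frac12$. After scaling, Lemma 3 gives a projection $\Pi$ whose mean squared error on $X$ is at most $124B^2\theta$.

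Let $(v_l)$ be an orthonormal basis of the range of $\Pi$. Put $\mathbf z_i=(\langle X_i,v_l\rangle_{L^2(q)})_l$ and $\tilde{\mathbf z}_j=(v_l(j))_l$. Then $\|\mathbf z_i\|\le B$ and $\sum_jq_j\|\tilde{\mathbf z}_j\|^2\le d_0$.

Replace by zero every $\tilde{\mathbf z}_j$ whose squared length exceeds $d_0/\theta$. These contexts have $q$-mass at most $\theta$. The resulting scores $X'$ satisfy $\|X-X'\|^2_{L^2(p'\otimes q)}\le125B^2\theta$. Since $\ell$ is 1-Lipschitz and $P_{ij}\le e^rp_iq_j$,

$$\mathcal L_{\mathcal T}(X')\le\mathcal L_{\mathcal T}(X)+(e^r+k)B\sqrt{125\theta}.$$

Choose $\theta$ so that the last term and $(k+1)\theta$ are at most $\varepsilon/2$. ∎

**Proof of (b).** After rescaling, all vectors of $X'$ have squared length at most $\Gamma=B\sqrt{d_0/\theta}$, where we take $d_0$ equal to its upper bound in Lemma 3. The score matrices with this length bound, in any dimension, form the max-norm ball of radius $\Gamma$. It is defined by semidefinite constraints, so the empirical loss can be minimized over it to any fixed accuracy in polynomial time.

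Use $n'$ records as positive pairs. Form $n'$ negative pairs by combining the anchor of one further record with the context of another. On any $n'$ pairs, the max-norm ball has Rademacher complexity $O(\Gamma\sqrt{N/n'})$ [20]. Symmetrization and contraction bound the expected excess loss over $X'$ by $O((k+1)\Gamma\sqrt{N/n'})$.

Now multiply all fitted vectors by one matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. Each score keeps its mean and has variance at most $2\Gamma^2/d$. The expected loss rises by at most $(k+1)\Gamma\sqrt{2/d}$. With $n'=\lfloor dN/3\rfloor$ and $C$ large, these errors sum to at most $\varepsilon$. ∎

### A.6 Proof for Theorem 3(c)

We use the construction of Appendix A.4. Write $\mathcal L=\mathcal L_{\mathcal I}$, and let $\mathcal L^*$ be its infimum over all score matrices.

**An equivariant learner nearly attains $\mathcal L^*$.** Let $\kappa_t$ be the mutual information between $\mathbf c$ and record $t+1$, given $(\mathcal D_t,A)$. It equals the expected KL divergence from the renamed distribution to the oracle's predictive distribution. By exchangeability, $\kappa_t$ is nonincreasing. By the chain rule and (2), $\sum_{t=n_1}^{n-1}\kappa_t=o(n)$. Hence $\kappa_n=o(1)$.

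By Pinsker's and Markov's inequalities, with probability $1-o(1)$ over $A$, the oracle's equivariant estimate $\hat P$ has $\mathbb E\|\hat P-P\|_1=o(1)$. Minimize the SGNS loss of $\hat P$ entry by entry over $[-B,B]$, using zero when both weights vanish. This learner is equivariant, and its expected loss is at most

$$\mathcal L^*+(k+1)e^{-B}+O\big(kB\,\mathbb E\|\hat P-P\|_1\big).$$

Letting $B$ grow slowly gives $\mathrm{OPT}_n=\mathcal L^*+o(1)$.

**Low-dimensional embeddings do not.** Since $e^{(1-2\delta)b}\le\sqrt n$, it suffices to treat dimension $d=\lfloor\sqrt n\rfloor$. Averaging the vectors within each type averages the scores within each cell. By convexity, this does not increase the loss. We may therefore assume that vectors depend only on types.

Consider the pattern $\mathbf 1\{X_{uv}>-\log k\}$ on the $K^2$ fine–fine cells. Warren's bound [23], in the form of [1], says that $m$ polynomials of degree at most two in $l\le m$ variables have at most $(16em/l)^l$ sign patterns. Here $m=K^2$ and $l=2Kd$, so there are $e^{o(K^2)}$ patterns.

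Put $\omega_0=\min(\omega,1-\omega)$. A fixed pattern disagrees with $A^{\rm f}$ in at least $\omega_0K^2$ cells in expectation. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every attainable pattern disagrees in at least $\omega_0K^2/2$ cells.

For regular $A$, each cell has $p\otimes q$-mass $(1+o(1))\alpha^2/K^2$. Its loss per unit mass is $\rho\,\ell(x)+k\,\ell(-x)$, where $\rho=0$ if its entry is zero and $\rho=e^s+o(1)$ if its entry is one. This convex function has its infimum at $x=\log(\rho/k)$, interpreted as $-\infty$ when $\rho=0$. A score on the wrong side of $-\log k$ thus incurs an excess of at least some $c_2(r,k)>0$. Every embedding of dimension $d$ consequently has

$$\mathcal L(X)\ge\mathcal L^*+(1-o(1))\,c_2\alpha^2\omega_0/2.$$

All the required events for $A$ hold together with probability $1-o(1)$. Fixing one such table proves (c). ∎
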